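# A Sharp Critical Size for Globally Coupled Integrate-and-Fire Cells in the Limit of Large Frequency Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discontinuous transition at a finite number of cells is proved for Teramae's population of noisy integrate-and-fire cells, whose reset value depends on the mean field just before the spike. The size $N$ is held fixed while the ratio $L$ of the slow to the fast firing period tends to infinity, with the steepness of the coupling growing as a power of $L$. An explicit critical size $N_c$ is found, assuming that $N_c/2$ is a noninteger larger than one. Groups smaller than $N_c$ spend almost all their time firing slowly, and larger groups spend almost all their time firing fast. For $N>1+N_c/2$ the two phases alternate, the exponents of both lifetimes are determined, and the ratio of their weights is $L^{(N+1)(N/N_c-1)+o(1)}$. In this range the histogram of interspike intervals switches one cell earlier, at $N_c-1$. The results cover parameters for which the rate equation is monostable. No adiabatic, Poisson or diffusion approximation is used.

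---

A small population of coupled elements can sustain collective states that its macroscopic equation does not possess. Two lines of earlier work are relevant. Firstly, transitions caused by small size have been found in coupled bistable elements [2] and in chemical reactions [3,4]. Explicit critical sizes are known for some reaction schemes [4], where they mark a change in the peaks of the stationary distribution, as in the theory of noise-induced transitions [5]. Secondly, metastability of finite spiking networks has been analyzed by approximate methods [6,7], and rigorously for large $N$ [8]. There the long-lived states are inherited from attractors of a limiting system.

The model studied here was introduced by Teramae [1] to interpret an experiment of Cohen, Soen and Braun [9]. According to the account in [1], isolated heart cells beat slowly, small groups switch between slow and fast beating, and large groups beat fast. Teramae reduced the model to a Fokker–Planck equation by treating the spikes as Poissonian. The stationary density of that equation acquires a second peak below a certain size, although the rate equation is monostable.

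The appearance of a peak does not tell us how much weight it carries or how long the corresponding state lives. We therefore ask whether the cells themselves, without any reduction, have two long-lived phases, and whether one additional cell can move almost all the weight from one phase to the other. Both answers are affirmative in the limit of large contrast between the two frequencies.

The model is
$$\dot x_i=I+\xi_i(t),\qquad \langle\xi_i(t)\xi_j(t')\rangle=2D\delta_{ij}\delta(t-t'),\qquad i=1,\dots,N,\tag{1}$$
with Gaussian noise. A cell that reaches $x_i=1$ emits a spike and is reset to $f(r)$, where
$$f(r)=f_0(1-e^{-\beta r}),\qquad r(t)=\frac1N\sum_{\text{spikes }s<t}e^{-\lambda(t-s)}.\tag{2}$$
As in [1], the sum contains only strictly earlier spikes. We start from $x_i=0$ and $r=0$.

Put $L=1/(1-f_0)$, and from now on measure time, including $1/\lambda$, in units of the fast period $(1-f_0)/I$. At each of its spikes a cell draws its next interspike interval (ISI) from the first-passage density
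$$p_g(T)=g\sqrt{\frac{\kappa}{\pi T^3}}\;e^{-\kappa(T-g)^2/T},\qquad g=g(r)=1+(L-1)e^{-\beta r},\tag{3}$$
where $\kappa=I(1-f_0)/4D$. The mean of this density is $g\in[1,L]$. The *state* consists of $r$ and, for each cell, the time $\sigma_i$ and the value $g_i$ of its last reset. We condition on past spikes only, not on the $x_i$. Given the state, the next spike times of the cells are independent.

We first record the properties of a single cell. Below, $c$, $C$ and $H$ are positive constants independent of $g$ and $L$. The first-passage densities satisfy $p_g*p_{g'}=p_{g+g'}$, and Eq. (3) gives directly
$$p_g\le Cg^{-1/2},\qquad \|p_g-p_{g'}\|_1\le C|g-g'|,\qquad \sum_{n\ge0}p_{g+nL}(t)\le Ct^{-1/2}\quad(1\le t\le 2L^2).\tag{4}$$
It also gives
$$\frac{p_g(T+t)}{p_g(T)}=\Big(\frac T{T+t}\Big)^{3/2}\exp\Big(-\kappa t+\frac{\kappa g^2t}{T(T+t)}\Big).$$
Use this identity for $T\ge1$, together with $P(T>1)\ge c$. It shows that the firing intensity of a cell never exceeds a constant $H$, and that
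$$P(T>s+t\mid T>s)\ge c(1+t)^{-3/2}e^{-\kappa t}.\tag{5}$$
The same identity for $T\ge g$, and the Gaussian bound on the maximum of Brownian motion, give respectively
$$P\big(T>\max(s,g)+t\mid T>s\big)\le e^{-\kappa t^2/(g+t)},\qquad P(T<g-t)\le e^{-\kappa t^2/g}.\tag{6}$$

The limit to be studied is
$$L\to\infty,\qquad \beta=L^{\theta+o(1)},\qquad N,\ \kappa,\ \lambda,\ \theta>0\ \text{fixed}.\tag{7}$$
We set
$$\gamma=\frac{\theta\kappa}{\lambda},\qquad m=\lceil1/\gamma\rceil,\qquad N_c=\frac2\gamma .\tag{8}$$
In the original units, $N_c=8D\lambda/(\theta I^2)$.

Two remarks on this limit are in order. Firstly, it is compatible with monostability. The rate equation of [1] is $\dot r=-\lambda r+1/g(r)$. If $\beta\ge bL$ with $b>\lambda/e$, the bound $\lambda rg(r)\le\lambda r+\lambda/(eb)$ keeps its fixed points away from zero. Away from zero, $rg(r)$ is increasing for large $L$, so there is exactly one fixed point. Secondly, the parameters used in [1] lie on such a family. They give $L=12.5$, $\beta/L=0.4$ and $\lambda/e\approx0.34$.

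Call a cell *awake* if $g_i\le2$ and *asleep* otherwise, and let $K(t)$ be the number of awake cells. Put $\ell=L/(30N)$. A time $t$ is *quiet* if $\sigma_i+g_i\ge t+\ell$ for every $i$, that is, if no cell is due to fire soon. The population enters the *fast phase* when $K=N$ and remains in it until the next quiet time. It is then in the *slow phase* until $K=N$ again.

Let $\pi_k$ be the long-time average of $P(K(t)=k)$. Long-time fractions of phases or spikes are ratios of mean rates. All these averages are taken before $L\to\infty$. The estimates hold for each of their limit points, so ergodicity is not needed.

**Theorem.** *Take the limit (7), and assume that $\gamma<1$ and that $1/\gamma$ is not an integer.*

*(i) If $N<N_c$, then $\pi_0\to1$. If $N>N_c$, then $\pi_N\to1$.*

*(ii) Let $N>m$, or equivalently $N>1+N_c/2$, and put*
$$A=1+\sum_{k=0}^{m-1}(1-k\gamma),\qquad B=1+\sum_{k=m}^{N}(k\gamma-1).\tag{9}$$
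*For each $\varepsilon>0$, all but a vanishing fraction of the slow phases last between $L^{A-\varepsilon}$ and $L^{A+\varepsilon}$. The same holds for the fast phases with $B$ in place of $A$. Moreover,*
$$\pi_N/\pi_0=L^{B-A+o(1)},\qquad B-A=(N+1)(N/N_c-1).\tag{10}$$

*(iii) Let $N>m$. If $N>N_c-1$, the fraction of ISIs drawn with $g\le2$ tends to one. If $N<N_c-1$, the fraction drawn with $g\ge L-1$ tends to one.*

Equation (10) can be guessed as follows. When $k$ cells are awake, they all pause long enough for $r$ to collapse at a rate of about $L^{-k\gamma}$, and one of them then falls asleep. A sleeper returns at rate $1/L$. If no cell is awake, two returns must coincide, which happens at rate $L^{-2}$. A birth–death chain with these rates, like a finite-source queue [10], yields Eq. (10).

This is not a proof. A sleeper is an accurate clock that remembers its phase for about $L$ periods. A failed attempt to wake the group could thus leave the cells aligned for another attempt. The main task is to show that this memory does not change the exponents.

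The proof has three steps. We treat the fast phase, then the slow phase, and finally balance the switching between them.

A quantity is called *negligible* if it is smaller than every power of $1/L$. An event holds *overwhelmingly* if its complement has negligible probability, and *with high probability* if its probability tends to one. Put $h=\ln^2L$, and call a state *regular* if $r\le h$. Every lemma starts from a regular state at time zero and is uniform in that state.

The spikes are dominated by a Poisson process of rate $NH$. Together with Eq. (6), this shows that the following hold overwhelmingly over any time polynomial in $L$:

- $r\le2h$ throughout, and the state is regular from time $h$ on;
- each new ISI is within $L^{2/3}$ of its mean, and each initially pending one ends by time $\max(0,\sigma_i+g_i)+L^{2/3}$;
- each awake cell fires within time $h$.

In particular, a trial that starts from a regular state may be repeated polynomially many times.

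For the first step, call a spike a *fall* if it receives $g>2$, and *deep* if it receives $g\ge L/2$. The *level* of a fall is the value of $K$ just before it. A *silence* is an interval in which no cell fires. Define
$$u_-=\frac1\lambda\ln\frac{\beta}{N\ln L},\qquad u_+=\frac1\lambda\ln(4\beta h).$$
Since $r\ge e^{-\lambda u}/N$ at time $u$ after a spike, every fall is preceded by a silence of length $u_-$. Since $r\le2h$, the spike ending a silence of length at least $u_+$ is deep. Also
$$e^{-\kappa u_\pm}=L^{-\gamma+o(1)},\qquad e^{-NH(u_+-u_-)}=L^{-o(1)}.\tag{11}$$
The second relation says that a silence which has reached length $u_-$ goes on to length $u_+$ with probability $L^{-o(1)}$.

Suppose a fall of level $k$ occurs at time $t$. Then $k$ cells are awake at the integer time $\lceil t-u_-\rceil$, and they stay silent for a further time $u_--1$. By Eqs. (6) and (11), such a silence has conditional probability at most $L^{-k\gamma+o(1)}$. The silences of different falls are disjoint. Hence, for an interval of length $w\ge1$,
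$$P(\text{it contains falls of levels at least }k_1,\dots,k_j\text{ in this order})\le\prod_{i=1}^j wL^{-k_i\gamma+o(1)}.\tag{12}$$
This applies if the interval begins after time $u_-$, or if time zero is a spike. For $j=1$ it also bounds the expected number of such falls.

**Lemma 1.** *(a) Overwhelmingly, $[0,L]$ contains at most $L^{o(1)}$ falls. The time in $[0,L]$ with $0<K<m$, and the number of spikes in $[0,L]$ after which $K<m$, are overwhelmingly at most $L^{(m-1)\gamma+o(1)}$.*

*(b) If time zero is a spike after which $K\ge m$, then $K=N$ throughout $[2L,5L]$ with high probability.*

*(c) With high probability, $[h,5L]$ contains a quiet time or a spike after which $K=N$. Consequently $[h,hL]$ does so overwhelmingly.*

*Proof.* (a) Overwhelmingly there are at most $3N$ deep spikes in $[0,L]$, so at most $3N+1$ silences in it reach length $u_+$. By Eq. (11), overwhelmingly at most $L^{o(1)}$ reach length $u_-$. This bounds the number of falls.

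Cut time into blocks of length $u_+$. The blocks containing spikes form at most $3N+1$ runs, since each run after the first starts with a deep spike. Now reveal the end of every sleep in advance, at its beginning or at time zero. This does not affect the laws of the pending ISIs of awake cells.

Consider the blocks that follow a nonempty block, begin with $K<m$, and contain no end of a sleep already in progress. By Eq. (5), each is empty with conditional probability at least $q=L^{-(m-1)\gamma-o(1)}$. At most $3N+1$ of them are empty, so overwhelmingly there are at most $h/q$ of them. Adding the first blocks of runs and the blocks where sleeps end, we find that at most $L^{(m-1)\gamma+o(1)}$ nonempty blocks begin with $K<m$.

Each time or spike to be counted lies within $2h$ of such a block, of a fall, or of time zero. Overwhelmingly each block contains at most $h$ spikes. This proves (a).

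(b) Since $m\gamma>1$, Eq. (12) excludes falls of level at least $m$ before time $5L$ with high probability. Then no fall occurs at all, and every sleeper wakes at its next spike.

(c) Likewise exclude falls of level at least $m$ in $[h,5L]$. If $K\ge m$ somewhere in $[h,L]$, all cells wake as in (b). Otherwise, by the proof of (a), the spikes in $[2h,L]$ lie in at most $3N+1$ intervals of total length $o(L)$. There is then a silence of length $2\ell$ in $[2h,L]$, and its left end is quiet. Repeated trials give the last assertion. ∎

**Lemma 2.** *Let $N\ge m$. Overwhelmingly there is a quiet time before $L^{B+\varepsilon}$. If time zero is a spike after which $K=N$, then with high probability $K\ge m$ until $L^{B-\varepsilon}$.*

*Proof.* By Lemma 1(c), each trial for the first claim may start at a spike with $K=N$. We put the cells to sleep one at a time. Suppose that $k$ are awake and that the others have received deep resets during the trial. By Eq. (5), a silence of length $u_-$ occurs within time $\ell$ with probability at least $L^{-o(1)}\min(1,L^{1-k\gamma})$. No fall precedes the first such silence. With probability $L^{-o(1)}$ it extends to length $u_+$, and one more cell receives a deep reset.

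After $N$ such steps the elapsed time is at most $N(\ell+2h)$, and the state is quiet. A trial thus takes time $O(L)$ and succeeds with probability at least $L^{1-B-o(1)}$. Repetition proves the first claim.

For the second claim, consider a descent from the last time with $K=N$ to the first time with $K<m$. By Lemma 1(c) it overwhelmingly takes time $O(hL)$. It contains falls of levels $N,N-1,\dots,m$ in this order. By Eq. (12),
$$P(\text{a given interval of length }O(hL)\text{ contains a descent})\le L^{1-B+o(1)}.\tag{13}$$
Summing over $O(1+L^{B-1-\varepsilon})$ overlapping intervals completes the proof. ∎

The second step concerns the slow phase. Two spikes *collide* if they are at most $h$ apart. Starting from a quiet state, we may modify the process in two ways: $r$ is set to zero after each silence of length $h$, and each ISI is conditioned on $|T-g|\le L^{2/3}$. The first change alters $g$ by at most $2hL\beta e^{-\lambda h}$. By Eqs. (4) and (6), the modified and original spike trains can be coupled to agree overwhelmingly for any polynomial time.

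In the modified process, no spike occurs within $\ell/2$ after a quiet time $s$. Given the state at $s$, the next spike times $t_i(s)$ are independent and lie in $[s,s+2L]$. Each is $\sigma_i$ plus an ISI with parameter $g_i$, because survival until $s$ imposes no further condition.

Until the first collision, all resets equal $L$ and the cells are independent renewal processes. We call this the *free motion*. The density of a sum of $O(L)$ conditioned ISIs is at most twice the unconditioned density. Fix the spikes of one cell and apply the last bound of Eq. (4) to another. For $L\le t\le L^2$, starting from any quiet state, this gives
$$P(\text{a collision before }t)\le C\sum_{1\le n\le Ct/L}h\,(nL)^{-1/2}\le Ch\,t^{1/2}/L.\tag{14}$$

**Lemma 3.** *If $N>m$, then overwhelmingly $K=N$ at some time before $L^{A+\varepsilon}$.*

*Proof.* Put $\delta=L^{-\eta}$ with $\eta>0$ small. By Lemma 1 and repetition, it suffices to show the following, with $C$ independent of $\eta$: from a quiet state, $K$ reaches $m$ within time $O(L^2)$ with probability at least $\delta^CL^{2-A}$.

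Number the cells from $0$ to $N-1$, and use the free motion with unconditioned ISIs. Write its spike times as $L(n+z_i(n))$, $n=0,1,\dots$. Call the hyperplanes $z_i-z_j\in\mathbb Z$ *walls*.

We first move away from the walls. Let $n_1=\lfloor\delta L\rfloor$. By Eq. (14), with high probability no spikes of index at most $n_1$ collide. The $z_i(n_1)$ are independent with densities at most $C\delta^{-1/2}$. So with high probability $z(n_1)$ lies in $[-3,3]^N$, at distance at least $\delta$ from the walls.

Next we bring the phases together. The first-passage time $S(x)$ over a distance $x$ satisfies $S(x)=x+W(S(x))$, where $W$ is a Brownian motion of variance $1/2\kappa$ per unit time. For $x=O(L^2)$ we have overwhelmingly $|S(x)-x|\le hL$, and hence $S(x)=x+W(x)+O(L^{2/3})$. Thus $z(n_1+n)$ is within $O(L^{-1/3})$ of a Brownian motion at time $n/L$. While $z$ stays bounded, a collision requires it to come within $O(L^{-1/3})$ of a wall.

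The walls cut $\mathbb R^N$ into congruent convex regions. Each is a simplex times a line, and its closure contains a line on which all the $z_i-z_j$ are integers. Join $z(n_1)$ by a segment of bounded length to a central point of its region. Join that point in the same way to a point within $O(\delta)$ of such a line and at distance at least $\delta$ from the walls.

The distance $\rho$ to the walls is concave in the region, so it grows at least linearly from the two ends of this path. The path can therefore be traversed in $O(\ln\delta^{-1})$ steps of length at most $\rho/10$, with $\sum\rho^2=O(1)$. By scaling, Brownian motion follows one step in time $\rho^2$ with probability at least $c$, passing between the $\rho/10$-neighborhoods of its endpoints and staying $\rho/2$ from the walls. This is the usual Harnack chain argument. With probability at least $\delta^C$, we reach an index $n_2=O(L)$ without collisions and with
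$$z_i(n_2)=z_*+k_i+O(\delta),$$
where the $k_i$ are bounded integers.

Finally we align the spikes. For an integer $n\in[\delta^2L,2\delta^2L]$, let $s_i$ be the spike of cell $i$ with index $n_2+n-k_i$, and put $t_*=L(z_*+n_2+n)$. Given $z(n_2)$, the $s_i$ are independent. By Eq. (3), their densities are at least $c/(\delta L)$ on $[t_*,t_*+(N+1)\delta L]$. Require that
$$0<s_0-t_*<\delta L,\qquad 0<s_{k+1}-s_k<\delta L^{k\gamma}\quad(0\le k<m),$$
and that $N\delta L<s_i-t_*<(N+1)\delta L$ for $i>m$. This has probability at least $c\prod_{k=0}^{m-1}L^{k\gamma-1}=cL^{1-A}$.

Condition on such values of the $s_i$. An intermediate spike that is $j$ steps from the nearer of its two fixed endpoints has density at most $C(jL)^{-1/2}$, by Eq. (4) and the lower bound just used. It is overwhelmingly confined to an interval of length $L/2$. The probability that any intermediate spike collides is therefore at most $Ch\sum_{j\le n}(jL)^{-1/2}=O(h\delta)$. Outside this event, the first collision is that of $s_0$ with $s_1$. The resulting events for different $n$ are disjoint.

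On each of them, all the $s_i$ have been drawn before $s_0$, and cell 1 wakes at $s_1$. By the argument for Eq. (12), the probability of a fall in $(s_k,s_{k+1}]$, with $k$ cells awake, is at most $(1+\delta L^{k\gamma})L^{-k\gamma+o(1)}\to0$. Thus $K(s_m)=m$ with high probability. Summing over $n$ gives the required bound. ∎

For the opposite bound we need to know how many arrangements of spike times allow a given set of cells to interact. For a set $Q$ of cells with prescribed first spike times $(t_i)_{i\in Q}$, define the *$Q$-dynamics* as follows. Run the modified process with these cells alone, starting with $r=0$ and keeping the jumps of $r$ equal to $1/N$. Delete each cell at its first deep spike. Each cell has its own sequence of random numbers for drawing ISIs, and uses it for every $Q$.

Join two cells by an edge when their spikes collide, and call $Q$ *connected* if the final graph is connected. The first cell to fire in a component is its *leader*. It sees $r=0$, receives $g=L$, and is deleted at once.

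A component evolves according to its own dynamics until it merges with another. Components merge two at a time, because all spikes in the time $h$ before a new spike already belong to one component. Say that disjoint sets $Q_1,Q_2$ *meet* if both are connected and, in their separate dynamics, some spike of one is within $h$ of a spike of the other. Two components that merge must meet in this sense.

The *volume* of an event concerning the cells of $Q$ is the integral of its probability over the $t_i$, modulo a common translation and subject to $|t_i-t_j|\le2L$. Let $V_j$ be the volume of connectedness for $j$ cells, with $V_1=1$. Put
$$a_k=\sum_{j=0}^{k-1}(1-j\gamma).$$
This sequence is subadditive, it increases for $k\le m$, and $a_m=A-1$.

**Lemma 4.** *(a) If $|Q|=k+1\le m$ and $|t_i-t_j|\le2L$, the spikes of the $Q$-dynamics overwhelmingly lie in at most $k+1$ intervals of total length at most $L^{k\gamma+o(1)}$.*

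*(b) For $k<m$ we have $V_{k+1}\le L^{k-a_k+o(1)}=L^{\gamma k(k-1)/2+o(1)}$.*

*(c) If the first spike times of all $N$ cells are uniform on $[0,2L]^N$, a component with more than $m$ cells forms with probability at most $L^{1-A+o(1)}$.*

*Proof.* (a) By the coupling we may use unconditioned ISIs. Take blocks of length $u_+$. Each run of nonempty blocks starts with a deletion, so there are at most $k+1$ runs, separated by times $O(L)$. Once the leader is deleted, at most $k$ cells remain. By Eq. (5), a block containing no prescribed spike is then empty with conditional probability at least $q=L^{-k\gamma-o(1)}$. Overwhelmingly no run has more than $N+h/q$ blocks.

(b), (c) Let $Q_1,Q_2$ have sizes $j_1,j_2$, with $m\ge j_1\ge j_2$. Fix the relative times and the random numbers within each set. By (a), the relative translations that bring their spikes within $h$ of each other have measure at most $L^{(j_1-1)\gamma+o(1)}$. The exceptional events contribute negligibly, because the domain of integration has polynomial size. If (b) holds for these two sizes, the volume for meeting is therefore at most
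$$L^{\,j_1+j_2-1-a_{j_1}-a_{j_2-1}+o(1)}.\tag{15}$$
Apply this to the last merger of a connected set. Since $a_{j_1}+a_{j_2-1}\ge a_{j_1+j_2-1}$, part (b) follows by induction.

For (c), apply Eq. (15) to the first merger with $j_1+j_2>m$, and use $a_{j_1}+a_{j_2-1}\ge a_{j_1}+a_{m-j_1}\ge a_m$. ∎

The next proof shows that the spike times never become much more concentrated than uniform ones. This is what controls the memory of failed attempts.

**Lemma 5.** *For every $N$, starting from a quiet state, with high probability $K<m$ until time $L^{A-\varepsilon}$.*

*Proof.* Use the modified process. Call the multiples of $\ell$ *grid times*, and call the interval between two consecutive quiet grid times a *stage*. Each stage has its own collision graph. A stage is *trivial* if this graph has no edge. It is *good* if it lasts at most $L/4$ and no component has more than $m$ cells.

During a good stage, $m$ cells cannot simultaneously be inside ISIs of length at most $h$. They would belong to one component, whose leader fires only once and is therefore an additional cell. In the original process, all ISIs of awake cells are overwhelmingly this short. It thus suffices to show that, with high probability, all stages beginning before $L^{A-\varepsilon}$ are good.

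For a time $L/4$ after a quiet time, the process agrees with the $Q$-dynamics of all the cells. If that dynamics has no component with more than $m$ cells, Lemma 4(a) overwhelmingly covers its spikes by $N$ intervals shorter than $\ell$. Each interval meets at most four of the windows $[s,s+2\ell]$ with $s$ on the grid. Hence one of the next $5N$ grid times is followed by a silence of length $2\ell$ and is quiet. As $(5N+2)\ell<L/4$, the stage is good.

Put $T_0=L^{2-\eta}$, with $0<\eta<\min(1,\varepsilon/N)$. By Eq. (14), with high probability all stages beginning before $T_0$ are trivial and good. For a grid time $s\ge T_0$, let $G_s$ be the event that $s$ is quiet, all earlier stages are good, and those beginning before $T_0$ are trivial. Let $M_s$ be the least constant such that
$$P\big(G_s,\ (t_1(s),\dots,t_N(s))\in E\big)\le M_sL^{-N}|E|\tag{16}$$
for all Borel sets $E\subset\mathbb R^N$. We claim that
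$$M_s\le CL^{N\eta/2}+L^{o(1)}\sum_{s'}M_{s'}(s-s')^{-1/2},\tag{17}$$
where $s'$ runs over the grid times in $[\max(T_0,s-T_0),s)$.

Suppose first that no nontrivial stage begins in $[s-T_0,s)$. The motion is then free from the first quiet grid time at or after $s-T_0$, which comes within $L/4$. Conditioning at that time and using Eq. (4), we bound the joint density by $CT_0^{-N/2}$. This gives the first term of Eq. (17).

Otherwise let the last nontrivial stage begin at $s'$, and put $\Delta=s-s'$. Fix its partition into components and their leaders, counting a single cell as its own leader. There are boundedly many choices. Condition on the history up to the end of this stage and on all the times $t_i=t_i(s')$. Continue the cells by free motion, and let $t_i'$ be their first spikes after $s$. These times are conditionally independent. On the event under consideration they equal $t_i(s)$ and lie in $[s+\ell/2,s+2L]$.

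A cell that is not a leader last fired at a time $\sigma_i$ between $s'$ and $\min(s,s'+L/4)$. Hence $t_i'-\sigma_i\ge c\Delta$ on this range, and Eq. (4) bounds the conditional density of $t_i'$ by $C\Delta^{-1/2}$.

A leader either has not fired, or has fired once, at $t_i$, with reset $L$. The conditional law of its $t_i'$ is therefore bounded by
$$U(t_i,\cdot)=\sum_{n\ge0}P(t_i+S_n\in\cdot),$$
where $S_n$ is a sum of $n$ free ISIs. An interval of length $2L$ contains at most three of the points $S_n$. Hence
$$\int_{s'}^{s'+2L}U(t_i,dt_i')\,dt_i\le3\,dt_i'.\tag{18}$$

Now remove the conditioning. Of the restrictions after $s'$, keep only that each component is connected in its own dynamics. Given the $t_i$, these events are independent of each other and of $G_{s'}$. Bound the law of the $t_i$ by Eq. (16) at time $s'$. Integrate first over the cells that are not leaders, which produces the volumes, and then over the leaders, using Eq. (18). The joint density of the $t_i'$ is at most
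$$CM_{s'}L^{-N}\prod_{\text{components }Q}V_{|Q|}\,\Delta^{-(|Q|-1)/2}.$$
For a component of $k+1$ cells with $1\le k<m$, Lemma 4(b) gives
$$V_{k+1}\Delta^{-k/2}\le L^{o(1)}\Delta^{-1/2}\big(L^{k\gamma}/\Delta\big)^{(k-1)/2}\le L^{o(1)}\Delta^{-1/2}\le1,\tag{19}$$
because $k\gamma<1$ and $\Delta\ge\ell$. At least one such component is present, so Eq. (17) follows.

The coefficients of the $M_{s'}$ in Eq. (17) sum to at most $L^{o(1)}T_0^{1/2}/\ell=L^{-\eta/2+o(1)}<1/2$. By induction on $s$, we have $M_s\le2CL^{N\eta/2}$ for all $s\ge T_0$.

By Lemma 4(c), the probability that $G_s$ holds and the stage beginning at $s$ is not good is at most $L^{N\eta/2+1-A+o(1)}$. There are $O(L^{A-1-\varepsilon})$ grid times to consider, and the sum tends to zero. ∎

The third step assembles these estimates.

*Proof of the Theorem.* By Poisson domination, irregular states occupy a negligible fraction of time, and spikes leading to them have negligible rate.

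We first show that intermediate values of $K$ are rare. By Lemma 1(a), the fraction of time with $0<K<m$ is at most $L^{(m-1)\gamma-1+o(1)}$. If $m\le K<N$, the preceding time $2L$ overwhelmingly contains either a fall of level at least $m$ or a step of $K$ from $m-1$ to $m$. Such steps have the same mean rate as falls of level $m$. By Eq. (12), this fraction of time is at most $L^{1-m\gamma+o(1)}$. Hence
$$\pi_0+\pi_N\to1,\tag{20}$$
and $\pi_0\to1$ if $N<m$.

Let $N\ge m$. Let $p_s$ and $p_f$ be the fractions of time in the slow and fast phases, and let $J$ be the mean rate of switching in either one of the two directions. Every switch occurs at a spike. By Lemmas 5 and 1(a), a regular entry into the slow phase is followed, with high probability and within that phase, by a time at least $(1-o(1))L^{A-\varepsilon}$ with $K=0$.

By Lemma 2, a regular entry into the fast phase is followed with high probability by a time $L^{B-\varepsilon}$ with $K\ge m$. During this time $K=N$, except within $2L$ after a fall. By Eq. (12), the exception is a vanishing fraction. Up to negligible errors, therefore,
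$$\pi_0\ge\tfrac12JL^{A-\varepsilon},\qquad \pi_N\ge\tfrac12JL^{B-\varepsilon}.\tag{21}$$
Lemmas 2 and 3 bound the wait from any given time to the next switch. Again up to negligible errors,
$$\pi_N\le p_f\le JL^{B+\varepsilon},\qquad\text{and, if }N>m,\quad p_s\le JL^{A+\varepsilon}.\tag{22}$$
If $N=m$, then $B=m\gamma<2<A$, so $\pi_N\to0$. Since $m<N_c$, this proves (i) for $N\le m$.

Let $N>m$. Since $p_s+p_f=1$, Eqs. (21) and (22) give
$$J=L^{-\max(A,B)+o(1)},\qquad \pi_N=JL^{B+o(1)}.$$
Irregular entries are thus a negligible fraction of all entries, and Lemmas 2, 3 and 5 give the lifetimes in (ii).

If $K=0$ during the fast phase, Lemma 1(c) shows that overwhelmingly a descent occurred within the preceding time $hL$. By Eq. (13), $\pi_0\le p_s+L^{1-B+o(1)}$. Since $1-B<\min(0,A-B)$, we obtain $\pi_0=JL^{A+o(1)}$. Finally,
$$B-A=\sum_{k=0}^N(k\gamma-1)=(N+1)(N/N_c-1).$$
This proves Eq. (10). Together with Eq. (20), it completes (i) and (ii).

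For (iii), note that $B-A+1=N\big((N+1)/N_c-1\big)$. If $N>N_c-1$, then $\pi_N\ge L^{-1+c}$. ISIs with $g\le2$ have mean at most two, so they occur at rate at least $\pi_N/2$. All other ISIs begin with falls, whose rate is at most $L^{-1+o(1)}$ by Lemma 1(a). This proves the first claim.

If $N<N_c-1$, then $p_f\le L^{-1-c}$. Spikes in the fast phase have rate at most $NHp_f$. By Lemma 1(b), spikes after which $K\ge m$ have rate $O(hp_f)$, since a unit interval overwhelmingly contains at most $h$ spikes.

Every remaining spike lies either in a free stretch, running from a quiet time to the next collision, or in the subsequent wait for a quiet time or for the fast phase. By Eq. (14), free stretches begin at rate $O(L^{\eta-2})$ for each small $\eta>0$. By Lemma 1(a) and (c), each wait overwhelmingly contains at most $L^{(m-1)\gamma+o(1)}$ of the remaining spikes. Taking $\eta<1-(m-1)\gamma$, we find that spikes outside free stretches have rate $o(1/L)$. The total spike rate is at least $N/L$, and spikes in free stretches overwhelmingly receive $g\ge L-1$. ∎

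In conclusion, under the assumptions of the Theorem, the model passes through three regimes as cells are added:

- For $N<1+N_c/2$ it is slow for almost all the time.
- For $1+N_c/2<N<N_c$ it alternates between two long-lived phases, and the slow one dominates.
- For $N>N_c$ the fast phase dominates.

The lifetime exponent $A$ of the slow phase does not depend on $N$, because $m+1$ cells suffice to wake any group. The exponent $B$ of the fast phase grows quadratically with $N$, and the transition is the crossing of the two. A group with $N>m$ and $N_c-1<N<N_c$ spends almost all its time in the slow phase, yet almost all its ISIs are short.

A few comments remain on the relation to [1]. Firstly, the transition found here is absent from the Fokker–Planck equation of that work, whose adiabatic assumption does not cover the limit (7). The stationary solution of that equation is proportional to
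$$g(r)\exp\Big(2N\int_0^r\big(1-\lambda sg(s)\big)\,ds\Big).$$
For $\beta=bL$, the weight of its low-frequency peak tends to $\big[1+b\int_0^\infty e^{N(2r-\lambda r^2)}dr\big]^{-1}$. This is smooth in $N$ and lies strictly between zero and one.

Secondly, our $N_c$ is a different quantity from the size at which a peak disappears. On the family $\beta=0.4L$ through the parameters of [1], we have $N_c\approx10.6$, whereas the second peak in [1] disappears between $N=100$ and $N=200$. The factors $L^{o(1)}$ have not been determined, so no quantitative prediction is made for $L=12.5$ or for the experiment.

Thirdly, one spike saturates the coupling in our limit, so it matters that a cell's own spike is excluded from its reset in Eq. (2). The mechanism rests on the integer number of awake cells. In this respect it is closer to the discreteness-induced transitions of [3,4] than to a transition induced by multiplicative noise.

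---

[1] J. Teramae, *System-size effects on the collective dynamics of cell populations with global coupling*, arXiv:nlin/0210048 (2002).

[2] A. S. Pikovsky, K. Rateitschak and J. Kurths, Z. Phys. B **95**, 541 (1994).

[3] Y. Togashi and K. Kaneko, Phys. Rev. Lett. **86**, 2459 (2001).

[4] Y. Saito, Y. Sughiyama, K. Kaneko and T. J. Kobayashi, *Discreteness-induced transitions in multi-body reaction systems*, arXiv:1605.06273 (2016).

[5] W. Horsthemke and R. Lefever, *Noise-Induced Transitions* (Springer, Berlin, 1984).

[6] H. Soula and C. C. Chow, *Stochastic dynamics of a finite-size spiking neural network*, arXiv:q-bio/0701042 (2007).

[7] L. Yu and T. O. Taillefumier, *Metastable spiking networks in the replica-mean-field limit*, arXiv:2105.01223 (2021).

[8] E. Löcherbach and P. Monmarché, *Metastability for systems of interacting neurons*, arXiv:2004.13353 (2020).

[9] N. Cohen, Y. Soen and E. Braun, Physica A **249**, 600 (1998).

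[10] F. P. Kelly, *Reversibility and Stochastic Networks* (Wiley, Chichester, 1979).
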